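\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\C}{\mathbb C}
\newcommand{\bB}{\mathbb B}
\newcommand{\cL}{\mathcal L}

\title[Extremal spectral laws of block-matrices]{The extremal spectral laws of Hermitian block-matrices and the number of Wigner blocks they require}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study weak limits of the limiting spectral laws of Hermitian block-matrices with Wigner blocks, when the block-structure grows and any rescaling is allowed. Among limits of variance one with a given atom at zero, a symmetrized Marchenko--Pastur law minimizes the integral of every convex function of $x^2$. For $\ell\geq3$, this law can be approached with $\ell$ independent blocks if and only if its aspect ratio lies in an explicit interval or in a discrete series. With three blocks the possible ratios are $2,\frac32,\frac43,\dots$ and $1$. For each $\ell\geq3$ and each size of the atom we also find the least fourth moment of a limit of variance one.
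\end{abstract}

\maketitle

\section{Preliminaries and main results}

We write $\tr$ for the normalized trace of a matrix and $m_j(\mu)$ for the $j$th moment of a measure. Weak limits and closures are taken among probability measures on $\mathbb R$. Let $s_0,s_1,\dots$ be free semicircular variables of mean zero and variance one in a tracial $W^*$-probability space $(\mathcal A,\tau)$.

\begin{defn}
An \emph{$h$-pencil} of size $k$ is an operator $S=\sum_{i=1}^hA_i\otimes s_i$ with Hermitian $k\times k$ coefficients $A_i$. Its law under $\tr\otimes\tau$ is denoted by $\mu_S$. The weak closure of the set of these laws, over all $h$ and $k$, is denoted by $\cL$.
\end{defn}

A \emph{block-structure} $\bB_k$ over $\ell$ letters is a symmetric $k\times k$ array in which each entry is one of $\ell$ given letters. There are no coefficients, signs or zero entries. Substitute for the letters independent $n\times n$ Wigner matrices whose entries, before division by $\sqrt n$, have variance one and a finite fourth moment. Oraby \cite[Theorem 1]{O} proved that the spectral measure converges almost surely, as $n\to\infty$, to the law $\mu_{\bB_k}$ of $\bB_k(s_0,\dots,s_{\ell-1})$. For circulant structures he found a mixture of two semicircle laws. We ask how much further this construction can go, and how many letters it takes.

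\begin{defn}
$\cL_\ell$ is the set of weak limits of laws $\mu_{c_j\bB_{k_j}}$, where the $\bB_{k_j}$ are block-structures over $\ell$ letters, $k_j\to\infty$, and the constants $c_j>0$ are arbitrary.
\end{defn}

Thus $\cL_\ell$ is a closed subset of $\cL$ and is invariant under dilations. For $0\leq\alpha<1$ put $r=\sqrt{1-\alpha^2}$ and
\begin{equation}\label{rho}
\rho_\alpha(dx)=\alpha\,\delta_0(dx)+\frac{\sqrt{\big(4r^2-(r^2x^2-2)^2\big)_+}}{2\pi|x|}\,dx .
\end{equation}
This is the symmetrized Marchenko--Pastur law of \emph{aspect ratio} $\frac{1+\alpha}{1-\alpha}$. It has $m_2=1$ and $m_4=2/(1-\alpha^2)$, and $\rho_0$ is the semicircle law.

\begin{thm}[\textbf{Lower Bound Theorem}]\label{T1}
Let $\mu\in\cL$ have $m_2(\mu)=1$, and let $0\leq\alpha\leq\mu(\{0\})$. Then
$$\int\varphi(x^2)\,\mu(dx)\geq\int\varphi(x^2)\,\rho_\alpha(dx)$$
for every continuous convex $\varphi:[0,\infty)\to\mathbb R$. If equality holds for one strictly convex $\varphi$, then $\mu=\rho_\alpha$.
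\end{thm}

Whether the bound can be reached depends on the alphabet. For $\ell\geq3$ define $d_0=0$, $d_1=1$, $d_{j+1}=(\ell-1)d_j-d_{j-1}$, and
$$\Sigma_\ell=\left[0,\sqrt{\frac{\ell-3}{\ell+1}}\,\right]\cup\left\{\frac{d_{j+1}-d_j}{d_{j+1}+d_j}:j\geq0\right\}.$$
The sequence on the right decreases from $1$ to the right endpoint of the interval. Let $\Lambda_\ell$ be the continuous function on $[0,1]$ that equals $1-\alpha^2$ on $\Sigma_\ell$ and is affine on each gap of $\Sigma_\ell$. It is concave and decreasing, and $\Lambda_\ell(\alpha)<1-\alpha^2$ for $\alpha\notin\Sigma_\ell$.

\begin{thm}[\textbf{Alphabet Theorem}]\label{T2}
Let $\ell\geq3$ and $0\leq\alpha<1$.
\begin{enumerate}
\item[(i)] $\rho_\alpha\in\cL_\ell$ if and only if $\alpha\in\Sigma_\ell$.
\item[(ii)] The minimum of $m_4(\mu)$ over all $\mu\in\cL_\ell$ with $m_2(\mu)=1$ and $\mu(\{0\})=\alpha$ exists and equals $2/\Lambda_\ell(\alpha)$.
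\end{enumerate}
\end{thm}

Every $\alpha<1$ lies in $\Sigma_\ell$ for large $\ell$, so Theorem \ref{T1} is sharp for every $\alpha$. The aspect ratios available to the two smallest alphabets in Theorem \ref{T2} are
$$\ell=3:\ \ \{1\}\cup\left\{2,\tfrac32,\tfrac43,\dots\right\},\qquad
\ell=4:\ \ \left[1,\tfrac{3+\sqrt5}2\right]\cup\left\{3,\tfrac83,\tfrac{21}8,\dots\right\}.$$
For example, no sequence of growing structures over three letters approaches the law $\rho_{1/4}$ of ratio $\frac53$. That law has fourth moment $\frac{32}{15}$, while the minimum in (ii) is $\frac{15}7$.

Both theorems are proved in Section \ref{proofs}. The examples rest on the following construction, in which one extra letter takes the place of all coefficients.

\begin{prop}\label{P}
For $h\geq1$, $\cL_{h+1}$ is the weak closure of the set of laws of $h$-pencils.
\end{prop}

\begin{proof}
Let $J$ denote a square matrix of ones. Put $s_0'=(s_0+\dots+s_h)/\sqrt{h+1}$, and let $s_1',\dots,s_h'$ be an orthonormal basis of the real span of the differences $s_a-s_0$. The $s_i'$ are again free standard semicircular variables. When $\bB_k(s_0,\dots,s_h)$ is written in terms of them, the coefficient of $s_0'$ is $J/\sqrt{h+1}$, which has rank one. Dropping this term leaves an $h$-pencil and changes the distribution function by at most $1/k$. This gives one inclusion.

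Conversely, let $S$ be an $h$-pencil. Conjugating all its coefficients does not change its moments, and the matrices $A_i\oplus\overline{A_i}$ are simultaneously unitarily equivalent to real ones. So we may take $S=\sum_{a=1}^hC_a\otimes(s_a-s_0)$ with $C_a$ real and symmetric. After an approximation and a dilation, the $C_a$ have integer entries. For some $N$, every entry of $S$ then has the form
$$S_{jl}=\sum_{t=1}^N(s_{b_t}-s_{a_t}),$$
where $a_t,b_t\in\{0,\dots,h\}$ depend symmetrically on $(j,l)$ and may coincide.

Choose a prime $p>N$ and $N$ distinct lines through the origin of $\mathbb F_p^2$. Let $G_t$ be the $p^2\times p^2$ matrix whose $(x,x')$ entry is $1$ if $x-x'$ lies on the $t$th line, and $0$ otherwise. Each $G_t$ has rank $p$, and the $G_t-I$ are symmetric zero-one matrices with disjoint supports. Replace $S_{jl}$ by the $p^3\times p^3$ array
$$\sum_{t=1}^N(G_t-I)\otimes\big(I\,s_{a_t}+(J-I)\,s_{b_t}\big)+\Big(J-\sum_{t=1}^N(G_t-I)\Big)\otimes J\,s_0,$$
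whose second tensor factors are $p\times p$. Every entry is now a single letter, so we have a block-structure. On $E=\big(\bigcap_t\ker G_t\big)\otimes\ker J$ the displayed array acts as $S_{jl}$ times the identity. Hence the law of the block-structure is a mixture in which $\mu_S$ has weight at least
$$p^{-3}\dim E\geq(1-N/p)(1-1/p).$$
Let $p\to\infty$.
\end{proof}

Some cases of Theorem \ref{T1} with $\alpha=0$ follow from earlier work. For $\varphi(t)=t^2$ it is the Cauchy--Schwarz inequality. For integer moments and a variance profile with independent blocks it is Sidorenko's inequality for trees \cite{Si}. The determinant formula of Mai and Speicher \cite{MS} gives, for a pencil, the limiting case $\varphi=-\log$. Kargin \cite{K1} has extended their formula to a variational expression for the logarithmic potential at every real point. Sharp moment bounds in the opposite direction, for independent entries, are due to Brailovskaya and van Handel \cite{BH}.

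The atom of a pencil law at zero was identified by Mai, Speicher and Yin \cite{MSY} as one minus the normalized inner rank; see also \cite{HMS}. It can be any rational number in $[0,1]$, whatever the number of variables, so it does not account for Theorem \ref{T2}. The behavior near zero of atomless laws of $2$-pencils is found in \cite{K2}.

The set $\Sigma_\ell$ itself is classical. It comes from the roots of the Kronecker quiver with $\ell-1$ arrows \cite{Kac}. By King's theorem \cite{Ki}, the representations of this quiver decide when there are rectangular matrices with $\sum B_iB_i^*$ and $\sum B_i^*B_i$ both scalar; see also \cite{BRV}. Theorem \ref{T2} shows that this algebraic restriction can be seen in the scalar spectral law. It survives weak limits with no control of the size or the norm, and it is the only obstruction to reaching $\rho_\alpha$ by arrays of letters.

Oraby's circulant example, like that of Anderson and Zeitouni \cite{AZ}, was a response to Bai's question \cite{Bai} on Wigner matrices with weakly dependent entries. Theorem \ref{T1} restricts all bounded examples of this kind, stationary or not. Call $\{X_{ij}:i\leq j\}$ \emph{$m$-dependent} if any two subfamilies whose index sets are at $\ell^\infty$-distance greater than $m$ are independent.

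\begin{cor}
Let $\{X_{ij}:1\leq i\leq j\}$ be $m$-dependent and uniformly bounded, with $EX_{ij}=0$, $E|X_{ij}|^2=1$ and $X_{ii}$ real. Let $\mathbf X_N$ be the $N\times N$ Hermitian matrix with upper entries $X_{ij}/\sqrt N$. Almost surely, every weak limit point of the spectral measures of $\mathbf X_N$ lies in $\cL$ and has variance one. It therefore satisfies the bounds of Theorem \ref{T1}.
\end{cor}

\begin{proof}
Fix $b$ and divide the indices into consecutive groups of length $b+m$. Obtain $\mathbf Y_N$ from $\mathbf X_N$ by setting to zero the last $m$ rows and columns of each group. The blocks of $\mathbf Y_N$ on and above the diagonal are independent. Write $\mathbf Y_N=\sum\xi_iA_i$ with deterministic Hermitian $A_i$ and real orthonormal $\xi_i$, and put $S_N=\sum A_i\otimes s_i$. The corresponding blocks of $S_N$ are free and have the same covariances. The matrix $\sum A_i^2=E\mathbf Y_N^2$ is block diagonal with bounded entries, so $\sup_N\|S_N\|<\infty$ by \eqref{mom} below.

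Expand $E\tr\mathbf Y_N^q$ and $m_q(\mu_{S_N})$ over closed walks on the groups. In both sums a walk contributes $O(N^{-1-q/2})$, and contributes zero if it uses some edge only once. Up to $o(1)$, only walks around a tree with $q/2$ edges remain. They contribute equally to the two sums, because their pairing of steps is non-crossing. The usual count of pairs of walks, as in \cite[Lemma 3]{O}, gives $\operatorname{Var}(\tr\mathbf Y_N^q)=O(N^{-2})$. Hence almost surely all limit points of the spectral measures of $\mathbf Y_N$ lie in $\cL$ and have variance $b^2/(b+m)^2$.

Finally, $\tr(\mathbf X_N-\mathbf Y_N)^2=O(m/b)$. By the Hoffman--Wielandt inequality, each limit point for $\mathbf X_N$ is within quadratic Wasserstein distance $O(\sqrt{m/b})$ of a limit point for $\mathbf Y_N$. Let $b\to\infty$.
\end{proof}

\section{Proofs}\label{proofs}

We first recall some standard facts; see \cite[Chapter 9]{MiS} and \cite{HRS}. For a pencil $S$ put $\eta(B)=\sum_iA_iBA_i$ and $D=\eta(I)$. The law $\mu_S$ is symmetric, and
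\begin{equation}\label{mom}
m_2(\mu_S)=\tr D,\qquad m_4(\mu_S)=2\tr D^2,\qquad\|S\|\leq2\|D\|^{1/2}.
\end{equation}
For $z$ in the upper half-plane $\C^+$, the matrix $M(z)=(\mathrm{id}\otimes\tau)(S-z)^{-1}$ has positive definite imaginary part and satisfies
\begin{equation}\label{dyson}
-M^{-1}=zI+\eta(M).
\end{equation}
The odd matrix-valued moments of $S$ vanish. So for $y>0$ the matrix $Q_y=-iyM(iy)$ satisfies
\begin{equation}\label{Q}
Q_y=(\mathrm{id}\otimes\tau)\frac{y^2}{y^2+S^2},\qquad0<Q_y\leq I,\qquad\eta(Q_y)=y^2(Q_y^{-1}-I).
\end{equation}
We write $\|\cdot\|_2$ for the unnormalized Hilbert--Schmidt norm. A subspace and its orthogonal projection are denoted by the same letter.

\subsection{Proof of Theorem \ref{T1}}

We derive from \eqref{dyson} a linear inequality for $\mu$. It confines a Cauchy transform to a disc, and this yields a martingale coupling. The factorization in the first lemma is the balanced polar decomposition of Ajanki, Erd\H os and Kr\"uger \cite{AEK}, and the bound $\|F\|\leq1$ is also theirs.

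\begin{lem}\label{pos}
If $\mu\in\cL$ and $u\in\C^+$, then
\begin{equation}\label{re}
\re\int\frac{\mu(dx)}{(1-ux^2)^2}\geq0 .
\end{equation}
\end{lem}

\begin{proof}
The integrand is bounded and continuous, so we may assume $\mu=\mu_S$. Choose $z\in\C^+$ with $u=z^{-2}$. Differentiate \eqref{dyson}, multiply by $z$ and subtract \eqref{dyson}. This gives
\begin{equation}\label{diff}
M^{-1}(zM'+M)M^{-1}=\eta(zM'-M).
\end{equation}
Put $V=\im M$, $H=V^{-1/2}(\re M)V^{-1/2}$ and $T=V^{1/2}(I+H^2)^{1/4}$. Then $M=TUT^*$, where $U=(H+iI)(I+H^2)^{-1/2}$ is unitary and $\im U>0$. The map
$$F(B)=T^*\eta(TBT^*)T=\sum_i(T^*A_iT)B(T^*A_iT)$$
preserves positivity and is selfadjoint for the Hilbert--Schmidt product. Equation \eqref{dyson} becomes $-U^*=zT^*T+F(U)$, whose imaginary part gives $F(\im U)\leq\im U$.

Each eigenvalue $\lambda$ of $F$ has a Hermitian eigenvector $B$. Take the least $a$ with $-a\im U\leq B\leq a\im U$. Applying $F$ shows that $\lambda B$ obeys the same bounds, so $|\lambda|\leq1$. Thus $\|F\|\leq1$.

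Write $zM'=TXT^*$. Then \eqref{diff} reads $U^*(X+U)U^*=F(X-U)$, and so $\|X+U\|_2\leq\|X-U\|_2$. This says that the number
$$c=\tr(U^*X)=z\tr(M^{-1}M')$$
has $\re c\leq0$. To compute it, multiply \eqref{diff} by $M$ and take the trace. With $g=\tr M$,
$$c+1=\tr\big(\eta(M)(zM'-M)\big)=-c+1-z(zg'-g).$$
By symmetry $g(z)=\int z(x^2-z^2)^{-1}\mu(dx)$. Hence $c=-\int z^4(z^2-x^2)^{-2}\mu(dx)$, which proves \eqref{re}.
\end{proof}

\begin{lem}\label{disc}
Let $\mu$ be a probability measure satisfying \eqref{re} on $\C^+$, and put $\beta=\mu(\{0\})$. Then
$$w(u)=\int\frac{ux^2}{1-ux^2}\,\mu(dx)$$
satisfies $|w(u)|^2\leq1-\beta^2$ on $\C^+$.
\end{lem}

\begin{proof}
We first smooth $\mu$. Let $\xi$ be independent of $x\sim\mu$ and have a smooth density with compact support in $(0,\infty)$. The law of $\sqrt\xi\,x$ satisfies \eqref{re}, has the same atom at zero, and tends to $\mu$ as $\xi\to1$. So it suffices to treat this law. For it,
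$$w(u)=\int\kappa(ux^2)\,\mu(dx),\qquad\kappa(u)=E\frac{u\xi}{1-u\xi}.$$
The function $\kappa$ is the Cauchy transform of a smooth function, evaluated at $1/u$. It is analytic near $0$ and $\infty$, with $\kappa(0)=0$ and $\kappa(\infty)=-1$. Therefore $w$ and $uw'$ are bounded and continuous on the closed half-plane and vanish at $0$. Also $w(u)\to\beta-1$ as $|u|\to\infty$.

Put $f(u)=u(1+w(u))$. This function is $C^1$ on the closed half-plane, with $\im f\geq0$, $f(0)=0$ and $f'(0)=1$. Its derivative is the integral in \eqref{re} for the smoothed law. So $\re f$ is nondecreasing on $\mathbb R$. Fix a real $v\neq0$ and define
$$\Psi(u)=\frac{\big(f(u)-f(v)\big)\big(f(u)-\overline{f(v)}\big)}{u-v}-\beta^2u .$$
It is analytic on $\C^+$, continuous on the closure, and $o(|u|)$ at infinity. For real $u\neq v$,
$$\im\Psi(u)=2\im f(u)\,\frac{\re f(u)-\re f(v)}{u-v}\geq0 .$$
By the Phragm\'en--Lindel\"of principle, $\im\Psi\geq0$ on $\C^+$. As $u\to0$,
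$$\Psi(u)=-\frac{|f(v)|^2}v+\left(\frac{2\re f(v)}v-\frac{|f(v)|^2}{v^2}-\beta^2\right)u+o(|u|).$$
Taking $u$ imaginary shows that the coefficient of $u$ is nonnegative. That coefficient equals $1-|w(v)|^2-\beta^2$. The bound therefore holds on $\mathbb R$, and it holds on $\C^+$ because $w$ is bounded.
\end{proof}

The last step turns a subordination relation into a Markov kernel, as in Biane \cite{Bi}.

\begin{proof}[Conclusion of the proof of Theorem \ref{T1}]
Let $\nu$ and $\nu_\alpha$ be the laws of $x^2$ under $\mu$ and $\rho_\alpha$. Put
\begin{equation}\label{W}
W(\zeta)=\int\frac t{\zeta-t}\,\nu(dt),
\end{equation}
and define $W_\alpha$ from $\nu_\alpha$ in the same way. By \eqref{rho}, $t\,\nu_\alpha(dt)$ is the semicircle law of mean $2/r^2$ and variance $1/r^2$. So $W_\alpha$ is the inverse of the bijection
\begin{equation}\label{Phi}
\Phi(w)=\frac1w+\frac{2+w}{r^2}=\frac{(1+w)^2-\alpha^2}{r^2w}
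\end{equation}
from the half-disc $\{|w|<r,\ \im w<0\}$ onto $\C^+$.

By Lemmas \ref{pos} and \ref{disc}, applied at $u=1/\overline\zeta$, and the open mapping theorem, $W$ maps $\C^+$ into this half-disc. Thus $\Omega=\Phi\circ W$ maps $\C^+$ into itself, and $W=W_\alpha\circ\Omega$. Since $m_2(\mu)=1$, we have $\Omega(iy)/(iy)\to1$ as $y\to\infty$. On $(-\infty,0)$ we have $\alpha-1<W<0$, so $\Omega$ is analytic and negative there.

Fix $t>0$. The function $t/(\Omega-t)$ maps $\C^+$ into the lower half-plane and is asymptotic to $t/\zeta$ along the imaginary axis. By Nevanlinna's theorem,
$$\frac t{\Omega(\zeta)-t}=\int\frac{\lambda_t(ds)}{\zeta-s}$$
for a positive measure $\lambda_t$ of mass $t$, which depends weakly continuously on $t$. On $(-\infty,0)$ the left side is analytic with values in $(-1,0)$. Hence $\lambda_t$ is carried by $[0,\infty)$, and letting $\zeta\uparrow0$ gives $\int s^{-1}\lambda_t(ds)\leq1$. In particular $\lambda_t(\{0\})=0$.

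Complete $s^{-1}\lambda_t(ds)$ to a probability measure $K_t$ by an atom at zero, and put $K_0=\delta_0$. Then $K_t$ has mean $t$. The identity $W=W_\alpha\circ\Omega$ shows that $\nu$ and $\int K_t\,\nu_\alpha(dt)$ agree on $(0,\infty)$. Both are probability measures, so they are equal. By Jensen's inequality,
$$\int\varphi\,d\nu=\iint\varphi(s)\,K_t(ds)\,\nu_\alpha(dt)\geq\int\varphi\,d\nu_\alpha .$$
Equality for a strictly convex $\varphi$ forces $K_t=\delta_t$ for $\nu_\alpha$-almost every $t$. Then $\nu=\nu_\alpha$, and $\mu=\rho_\alpha$ by symmetry.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Put $h=\ell-1\geq2$, $\Sigma=\Sigma_\ell$ and $\Lambda=\Lambda_\ell$. By Proposition \ref{P} we may work with $h$-pencils.

A weak limit can have an atom although none of the approximating laws has one. We therefore need a quantitative statement, uniform in the size, that mass near zero makes the coefficients almost shrink a subspace. Reading such a subspace from the eigenvalues of a scaling matrix is an idea from operator scaling; compare \cite{FSG}.

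\begin{lem}\label{shrink}
Let $S$ be a pencil of size $k$ with $m_2(\mu_S)\leq C$. Let $L\geq2$ be an integer, $y=L^{-2L-2}$ and $\beta=\tr Q_y$. There are mutually orthogonal subspaces $P,R\subset\C^k$ with
$$\dim P-\dim R\geq\Big(\beta-\frac{C+3}L\Big)k,\qquad\sum_i\|(I-R)A_iP\|_2^2\leq\frac kL .$$
\end{lem}

\begin{proof}
Work in an orthonormal eigenbasis of $Q_y/y$, with eigenvalues $v_j>0$. Put $\sigma_{jl}=\sum_i|(A_i)_{jl}|^2$ and $f_{jl}=\sigma_{jl}v_jv_l=f_{lj}$. By \eqref{mom} and \eqref{Q},
$$\sum_{j,l}\sigma_{jl}\leq Ck,\qquad\sum_lf_{jl}=1-yv_j,\qquad\sum_jyv_j=\beta k .$$
The $L$ intervals $(t/L,tL]$ with $t=L^2,L^4,\dots,L^{2L}$ are disjoint. Choose one that contains at most $k/L$ of the $v_j$. Let $P$ and $R$ be the coordinate subspaces of the index sets
$$\mathcal P=\{j:v_j>tL\},\qquad\mathcal R=\{j:v_j<1/t\}.$$
If $j\notin\mathcal R$ and $l\in\mathcal P$, then $\sigma_{jl}\leq f_{jl}/L$. Summing gives the second assertion.

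For $j\notin\mathcal P$ we have $yv_j\leq1/L$. If $j\in\mathcal R$ and $v_l\leq t/L$, then $f_{jl}\leq\sigma_{jl}/L$. Splitting the indices $l$ according to $v_l\leq t/L$, $t/L<v_l\leq tL$ and $v_l>tL$, we get
$$|\mathcal R|-\frac kL\leq\sum_{j\in\mathcal R}\sum_lf_{jl}\leq\frac{Ck}L+\frac kL+\sum_{l\in\mathcal P}(1-yv_l).$$
The last sum is at most $|\mathcal P|-\beta k+k/L$, which gives the first assertion.
\end{proof}

The next proof uses a refined Harder--Narasimhan filtration to bound $\tr D^2$ from below. This is the standard way to bound the norm of a moment map; see \cite{Ne,Ki}. We include all details.

\begin{lem}\label{HN}
Let $S$ be an $h$-pencil of size $k$. Suppose that $P,R\subset\C^k$ are mutually orthogonal, that $\dim P-\dim R\geq ak$ with $a\geq0$, and that $\sum_i\|(I-R)A_iP\|_2^2\leq\varepsilon k$. Then
$$m_2(\mu_S)-\varepsilon\leq\sqrt{\Lambda(a)\,m_4(\mu_S)/2}.$$
\end{lem}

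\begin{proof}
Consider the maps $B_i=RA_i|_P:P\to R$. A \emph{subpair} is a pair of subspaces $U\subset P$, $V\subset R$ with $B_iU\subset V$ for all $i$. The \emph{slope} of a nonzero subpair is
$$\frac{\dim U-\dim V}{\dim U+\dim V}.$$
Among the nonzero subpairs of largest slope choose one, $(U_1,V_1)$, of least total dimension. Repeat with $(P\ominus U_1,R\ominus V_1)$ and the compressed maps, and continue until both spaces are exhausted. We obtain orthogonal decompositions $P=\bigoplus U_j$ and $R=\bigoplus V_j$ whose initial partial sums are subpairs. The slopes $\alpha_j$ of $(U_j,V_j)$ are nonincreasing, since $(U_j\oplus U_{j+1},V_j\oplus V_{j+1})$ was a candidate at step $j$.

We claim that every positive $\alpha_j$ lies in $\Sigma$. Put $q=\dim U_j$ and $p=\dim V_j$, and let $B_i':U_j\to V_j$ be the compressed maps. Every nonzero proper subpair of $(U_j,V_j)$ has slope less than $\alpha_j$. Suppose that endomorphisms $X$ of $U_j$ and $Y$ of $V_j$ satisfy $B_i'X=YB_i'$ for all $i$. After subtracting a common scalar, we may assume that $X\oplus Y$ has a nonzero kernel. If $X\oplus Y\neq0$, the kernels and the images form two nonzero proper subpairs whose dimensions add up to $(q,p)$. They cannot both have slope less than $\alpha_j$. So the only solutions are common scalars. There are $hpq$ equations in $p^2+q^2$ unknowns, and therefore
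$$p^2+q^2-hpq\leq1 .$$

If the left side is at most $0$, then $(h+2)(q-p)^2\leq(h-2)(q+p)^2$, and $\alpha_j$ lies in the interval part of $\Sigma$. Suppose that it equals $1$, with $q>p$. If $p=0$, then $(p,q)=(d_0,d_1)$. Otherwise $p'=hp-q=(p^2-1)/q$ satisfies $0\leq p'<p$, and $(p',p)$ is a smaller solution of the same equation. By induction $p$ and $q$ are consecutive terms of the sequence $(d_i)$. The claim follows.

Let $\alpha_1,\dots,\alpha_n$ be the positive slopes, and put $\theta_j=(\dim U_j+\dim V_j)/k$. With sums over $j\leq n$, we have $\sum\theta_j\leq1$ and $\sum\theta_j\alpha_j\geq a$. Define
$$Z=I+\sum_{j\leq n}\alpha_j(V_j-U_j).$$
By the claim, and because $\Lambda$ is concave and decreasing,
$$\tr Z^2=1-\sum\theta_j\alpha_j^2=\Big(1-\sum\theta_j\Big)\Lambda(0)+\sum\theta_j\Lambda(\alpha_j)\leq\Lambda(a).$$
For every subpair $(U,V)$ of $(P,R)$,
$$k\tr(DU)=\sum_i\|A_iU\|_2^2\leq\sum_i\|VA_iU\|_2^2+\varepsilon k\leq k\tr(DV)+\varepsilon k .$$
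Summation by parts writes $Z-I$ as a combination of the differences $V-U$ of the initial partial sums, with nonnegative coefficients of total at most $1$. Hence $\tr(DZ)\geq\tr D-\varepsilon$. The Cauchy--Schwarz inequality and \eqref{mom} finish the proof.
\end{proof}

\begin{lem}\label{kurt}
If $\mu\in\cL_\ell$ has a finite fourth moment and $\alpha=\mu(\{0\})$, then
\begin{equation}\label{k4}
2\,m_2(\mu)^2\leq\Lambda(\alpha)\,m_4(\mu).
\end{equation}
\end{lem}

\begin{proof}
Let $S_N$ be $h$-pencils with $\mu_{S_N}\to\mu$. Assume first that $\sup_N\|S_N\|<\infty$, so that all moments converge. For $\alpha=0$, \eqref{k4} follows from \eqref{mom}. For $\alpha>0$, note that for each fixed $y$
$$\tr Q_y\longrightarrow\int\frac{y^2}{y^2+x^2}\,\mu(dx)\geq\alpha .$$
Apply Lemmas \ref{shrink} and \ref{HN} with a large fixed $L$. Letting $N\to\infty$ and then $L\to\infty$ gives \eqref{k4}.

In general, fix $\varepsilon>0$. By tightness there is a $y$ with $\tr(I-Q_y)\leq\varepsilon$ for all $N$. Let $\Pi=\Pi_N$ be the spectral projection of $Q_y$ for $[\frac12,1]$. Then $\tr(I-\Pi)\leq2\varepsilon$ and $\Pi\leq2Q_y$. By \eqref{Q},
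$$\sum_i(\Pi A_i\Pi)^2=\Pi\eta(\Pi)\Pi\leq2y^2\,\Pi(Q_y^{-1}-I)\Pi\leq2y^2I .$$
So the $h$-pencils $\Pi S_N\Pi$, regarded as having their original size, are uniformly bounded. Let $\mu^\varepsilon$ be a limit point of their laws.

By the rank inequality, the distribution functions of $\mu^\varepsilon$ and $\mu$ differ by at most $4\varepsilon$. By the min-max principle, compression does not increase the mass of $\{|x|>t\}$. Hence $\mu^\varepsilon(|x|>t)\leq\mu(|x|>t)$ for all $t\geq0$. This gives $\mu^\varepsilon(\{0\})\geq\alpha$ and $m_4(\mu^\varepsilon)\leq m_4(\mu)$. The bounded case now yields
$$2\,m_2(\mu^\varepsilon)^2\leq\Lambda(\alpha)\,m_4(\mu).$$
Let $\varepsilon\to0$ and use the lower semicontinuity of $m_2$.
\end{proof}

It remains to construct the extremal laws. The completion step below is the reflection functor in the Hilbert space form familiar from \cite{KRS}.

\begin{lem}\label{exist}
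If $\alpha\in\Sigma$ and $\alpha<1$, then $\rho_\alpha\in\cL_\ell$.
\end{lem}

\begin{proof}
Call a rational $t\geq1$ \emph{admissible} if, for some $p,q$ with $q/p=t$, there are real $q\times p$ matrices $B_1,\dots,B_h$ such that
$$\sum_iB_iB_i^T=I_q,\qquad\sum_iB_i^TB_i=tI_p .$$
Given such matrices, put $\alpha=\frac{t-1}{t+1}$ and let $S$ have the coefficients
$$A_i=\begin{pmatrix}0&B_i\\B_i^T&0\end{pmatrix}.$$
Then $\eta(aI_q\oplus bI_p)=bI_q\oplus taI_p$. Expanding \eqref{dyson} at infinity shows that $M(z)=aI_q\oplus bI_p$, where $-za=1+ab$ and $-zb=1+tab$. The transform \eqref{W} of $\mu_S$ is
$$W(z^2)=-1-z\tr M=(1+\alpha)ab .$$
The identity $z^2ab=(1+ab)(1+tab)$ thus becomes $\Phi(W(z^2))=z^2/(1+\alpha)$. For $\zeta\in\C^+$ the equation $\Phi(w)=\zeta$ has only one root in the lower half-plane. So $S/\sqrt{1+\alpha}$ has law $\rho_\alpha$. As $\cL_\ell$ is closed, it suffices to find admissible ratios for a dense subset of $\Sigma\setminus\{1\}$.

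If $t$ is admissible, so is $h-1/t$. Indeed, the $p\times hq$ matrix $t^{-1/2}(B_1^T,\dots,B_h^T)$ has orthonormal rows. Complete it to an orthogonal matrix by the rows $(C_1,\dots,C_h)$, where each $C_i$ is $(hq-p)\times q$. Then $\sum C_iC_i^T=I$ and $t^{-1}B_iB_i^T+C_i^TC_i=I_q$. Summing the latter gives $\sum C_i^TC_i=(h-1/t)I_q$.

The standard basis vectors of $\mathbb R^h$ show that $h=d_2/d_1$ is admissible. Hence so are all $d_{j+1}/d_j$ with $j\geq1$. This covers the discrete series.

Next let $t=q/p\in[1,h-1]$. Divide $[0,q]$ into $q$ intervals of length $1$, and also into $p$ intervals of length $t$. Color the pieces of the common refinement cyclically with $1,\dots,h$ from left to right. Each interval of either division contains at most $h$ pieces, so its pieces have distinct colors. If the $j$th interval of the first division and the $l$th interval of the second meet in a piece of color $i$, let $(B_i)_{jl}$ be the square root of the length of that piece. Let all other entries be zero. Each $B_i$ has at most one nonzero entry in each row and column. So $\sum B_iB_i^T$ and $\sum B_i^TB_i$ are diagonal, with the lengths $1$ and $t$ on the diagonal. Thus $t$ is admissible.

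For $h=2$ this gives $t=1$, as required. For $h\geq3$ the map $t\mapsto h-1/t$ is increasing and sends $1$ to $h-1$. The interval $[1,h-1]$ and its iterated images therefore cover $[1,t_*)$, where $t_*+1/t_*=h$ and $t_*>1$. Admissible ratios are dense in $[1,t_*]$, and
$$\Big(\frac{t_*-1}{t_*+1}\Big)^2=\frac{h-2}{h+2}=\frac{\ell-3}{\ell+1}.$$
This covers the interval part of $\Sigma$.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{T2}]
If $\alpha\notin\Sigma$, then $m_4(\rho_\alpha)=2/(1-\alpha^2)<2/\Lambda(\alpha)$. So $\rho_\alpha\notin\cL_\ell$ by Lemma \ref{kurt}. Together with Lemma \ref{exist} this proves (i).

Lemma \ref{kurt} is also the lower bound in (ii), and $\rho_\alpha$ attains it when $\alpha\in\Sigma$. Otherwise write $\alpha=\theta\alpha'+(1-\theta)\alpha''$, where $\alpha'$ and $\alpha''$ are the endpoints of the gap containing $\alpha$. Let $\widetilde\rho_a$ be the dilation of $\rho_a$ with variance $1-a^2$, and let $\widetilde\rho_1=\delta_0$. Then $m_4(\widetilde\rho_a)=2(1-a^2)$. Direct sums of $h$-pencils are $h$-pencils, so $\cL_\ell$ is convex. It therefore contains $\theta\widetilde\rho_{\alpha'}+(1-\theta)\widetilde\rho_{\alpha''}$. This law has atom $\alpha$, second moment $\Lambda(\alpha)$ and fourth moment $2\Lambda(\alpha)$. Its dilation to variance one attains the bound.
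\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item Let $\mu\in\cL$ have variance one. By Theorem \ref{T1}, $\int|x|^p\,d\mu$ is at least its semicircle value for every real $p\geq2$, and at most that value for $0<p\leq2$. In particular $\int|x|\,d\mu\leq8/(3\pi)$, with equality only for the semicircle law.

\item The law of a $1$-pencil is a finite mixture of centered semicircle laws, as one sees by diagonalizing its coefficient. By Proposition \ref{P}, $\cL_2$ is therefore the set of all scale mixtures of the semicircle law, with scale zero allowed. In particular the circulant laws of \cite{O} can all be approached with two letters.

\item The construction in Proposition \ref{P} uses the freedom to choose the constants $c_j$. The lower bounds, and the necessity in Theorem \ref{T2}(i), hold in particular for the normalization $c_j=k_j^{-1/2}$. We have not determined which of the laws $\rho_\alpha$, up to dilation, can be reached with $\ell$ letters under that normalization.
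\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AEK} O. Ajanki, L. Erd\H os and T. Kr\"uger, \emph{Stability of the matrix Dyson equation and random matrices with correlations}, Probab. Theory Related Fields 173 (2019).
\bibitem{AZ} G. Anderson and O. Zeitouni, \emph{A law of large numbers for finite-range dependent random matrices}, Comm. Pure Appl. Math. 61 (2008).
\bibitem{Bai} Z. D. Bai, \emph{Methodologies in spectral analysis of large dimensional random matrices, a review}, Statist. Sinica 9 (1999).
\bibitem{Bi} P. Biane, \emph{Processes with free increments}, Math. Z. 227 (1998).
\bibitem{BH} T. Brailovskaya and R. van Handel, \emph{Extremal random matrices with independent entries and matrix superconcentration inequalities}, arXiv:2401.06284.
\bibitem{BRV} J. Bryan, Z. Reichstein and M. Van Raamsdonk, \emph{Existence of locally maximally entangled quantum states via geometric invariant theory}, Ann. Henri Poincar\'e 19 (2018).
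\bibitem{FSG} C. Franks, T. Soma and M. Goemans, \emph{Shrunk subspaces via operator Sinkhorn iteration}, Proc. SODA 2023.
\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher, \emph{Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints}, Int. Math. Res. Not. (2007).
\bibitem{HMS} J. Hoffmann, T. Mai and R. Speicher, \emph{Computing the noncommutative inner rank by means of operator-valued free probability theory}, arXiv:2308.03667.
\bibitem{Kac} V. Kac, \emph{Infinite root systems, representations of graphs and invariant theory}, Invent. Math. 56 (1980).
\bibitem{K2} V. Kargin, \emph{Binary matrix semicircles and the poles of inverse matrix pencils}, arXiv:2607.26222.
\bibitem{K1} V. Kargin, \emph{Fuglede--Kadison determinants of shifted matrix semicircles}, arXiv:2610.15180.
\bibitem{Ki} A. King, \emph{Moduli of representations of finite dimensional algebras}, Quart. J. Math. 45 (1994).
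\bibitem{KRS} S. Kruglyak, V. Rabanovich and Yu. Samoilenko, \emph{On sums of projections}, Funct. Anal. Appl. 36 (2002).
\bibitem{MS} T. Mai and R. Speicher, \emph{Fuglede--Kadison determinants of matrix-valued semicircular elements and capacity estimates}, arXiv:2406.15922.
\bibitem{MSY} T. Mai, R. Speicher and S. Yin, \emph{The free field: realization via unbounded operators and Atiyah property}, arXiv:1905.08187.
\bibitem{MiS} J. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.
\bibitem{Ne} L. Ness, \emph{A stratification of the null cone via the moment map}, Amer. J. Math. 106 (1984).
\bibitem{O} T. Oraby, \emph{The spectral laws of Hermitian block-matrices with large random blocks}, arXiv:0704.2904.
\bibitem{Si} A. Sidorenko, \emph{A correlation inequality for bipartite graphs}, Graphs Combin. 9 (1993).
\end{thebibliography}

\end{document}
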